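\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\off}{\mathrm{off}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bf A short error analysis of the mixed precision preconditioned Jacobi method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobi's method can be preconditioned by eigenvectors that are computed in low precision and orthogonalized in high precision. Zhang and Bai proved that, under a gap condition, one row-cyclic sweep then reduces the off-diagonal norm quadratically, up to a term of the order of the high precision. In this paper, we give a short proof of their theorem with explicit constants. We first hold the rotations fixed, so that the sweep becomes a product of linear contractions which can be studied one column at a time. Then we bound the preconditioned matrix by noting that it is both symmetric and nearly triangular. The same approach covers a multiple eigenvalue and, for simple eigenvalues, gives a quadratic coefficient independent of the dimension for every cyclic order.
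\end{abstract}

\section{Introduction}

Jacobi's method diagonalizes a real symmetric matrix by plane rotations. It is valued for its accuracy \cite{DV}, and it is fast once the matrix is nearly diagonal: in exact arithmetic, the quadratic convergence of the cyclic method goes back to Henrici \cite{Henrici}, Wilkinson \cite{Wilkinson} and van Kempen \cite{vanKempen}. This makes it natural to start from an approximate eigenvector matrix obtained in low precision. Such preconditioners have been studied by Gao et al.\ \cite{GMS}, Zhang and Bai \cite{ZB}, Higham et al.\ \cite{HTWZ}, and Shao and Nakatsukasa \cite{SN}.

Zhang and Bai compute an eigenvector matrix $Z$ of $A$ in precision $\upsilon$, turn it into $Q$ by the modified Gram--Schmidt (MGS) process in precision $\omega\ll\upsilon$, and apply the row-cyclic Jacobi method to $T_0=\fl(Q^TAQ)$. Their main theorem \cite[Theorems 4.3 and 4.4]{ZB} states that, if the eigenvalues are well separated relative to $\|A\|\upsilon$ and the pivots dominate the rounding errors, then the matrix $T_N$ computed by one sweep satisfies
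\begin{equation}\label{eq:goal}
\|\off(T_N)\|_F\le\alpha\|\off(T_0)\|_F^2+\beta\tilde\gamma_4 ,
\end{equation}
where $\tilde\gamma_4$ is a small multiple of $\omega$. Their proof, the only one we know, has two long parts. The first follows every entry and its rounding errors through Wilkinson's argument. The second shows that $Q$ is close to $Z$ by estimating the entries of the triangular MGS factor.

In this paper, we remove both parts. With the rotations held fixed, a step acts on the off-diagonal part as a linear contraction, so the rounding errors simply add up. Linearity also lets us treat each column of the input separately, and a single column obeys an exact scalar recurrence. For the preconditioner, we never compare $Q$ with $Z$. Orthogonalized eigenvectors are Schur vectors, so $Q^TAQ$ is nearly triangular and hence, by symmetry, nearly diagonal. We obtain \eqref{eq:goal} with
\[
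\alpha=\frac{5}{4d(T_0)},\qquad \beta=4n\|T_0\|,
\]
where $d(T_0)$ is the smallest eigenvalue gap. Remarks \ref{rem:const} and \ref{rem:hyp} check that the hypotheses of \cite{ZB} imply ours, and that the particular constants produced by the proof in \cite{ZB} are recovered as well.

Several of the tools are old. The linear contractions are the Jacobi annihilators of Henrici and Zimmermann \cite{HZ}. Hari and Begovi\'c Kova\v{c} \cite{HB} apply them to more general Jacobi-type processes and estimate, column by column, how much a sweep annihilates. Hari \cite{Hari} derives quadratic bounds from a global convergence estimate. Bounding the angles by the pivots, and the pivots by the off-diagonal norm, is Wilkinson's argument \cite{Wilkinson}. Everything we use is proved below, apart from the textbook facts in Section \ref{sec:pre}.

Throughout, matrices are real and of order $n\ge2$ unless they are blocks of a partition, and $N=n(n-1)/2$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Absolute values of matrices and inequalities between them are entrywise. The matrix $\off(G)$ is $G$ with its diagonal set to zero. A symmetric matrix $G$ has eigenvalues $\lambda_1(G)\ge\cdots\ge\lambda_n(G)$, and $d(G)=\min_{i\ne j}|\lambda_i(G)-\lambda_j(G)|$.

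Section \ref{sec:pre} collects the quoted results. Section \ref{sec:jac} analyzes a step and a sweep, and Section \ref{sec:mp} completes the proof of the main theorem. Section \ref{sec:ext} gives two extensions, which that proof does not need. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the standard model of floating point arithmetic: each of $+,-,\times,/,\sqrt{\ }$ has relative error at most $u$, and there is no underflow or overflow. With $\gamma_j=(1-u)^{-j}-1$, a computed matrix product satisfies $|\fl(BC)-BC|\le\gamma_n|B||C|$ \cite[\S3.5]{Higham}.

The following three results are also the starting point of \cite{ZB}. The first expresses the backward stability of the standard eigensolvers \cite[\S4.7]{LAPACK}.

\begin{lemma}\label{lem:eig}
Let $Z$ be the eigenvector matrix of a symmetric matrix $A$ computed by LAPACK or EISPACK in precision $\upsilon$. Then $(A+E)P=PD$ for some orthogonal $P$, diagonal $D$ and perturbation $E$ with $\|Z-P\|\le p(n)\upsilon$ and $\|E\|\le p(n)\upsilon\|A\|$, where $p(n)$ depends only on $n$.
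\end{lemma}

The second concerns the MGS process \cite[Theorem 19.13]{Higham}.

\begin{lemma}\label{lem:mgs}
Let $\kappa(Z)=\|Z\|\|Z^{-1}\|$, with $\kappa(Z)\omega$ sufficiently small in terms of $n$. The matrix $Q$ and the upper triangular matrix $R$ computed from $Z$ by MGS in precision $\omega$ satisfy $\|Z-QR\|\le\eta\|Z\|\omega$ and $\|Q^TQ-I\|\le\eta\kappa(Z)\omega$, where $\eta$ depends only on $n$.
\end{lemma}

The third consists of the Weyl and Hoffman--Wielandt inequalities \cite[\S8.1]{GVL}.

\begin{lemma}\label{lem:pert}
For symmetric $G$ and $E$, the vector with entries $\lambda_i(G+E)-\lambda_i(G)$ has maximum norm at most $\|E\|$ and Euclidean norm at most $\|E\|_F$.
\end{lemma}

\section{The row-cyclic Jacobi method in floating point arithmetic}\label{sec:jac}

In this section, we fix the notation for Jacobi's method and then analyze one step and one sweep.

\subsection{The method}

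For a symmetric matrix $A$ and a pivot pair $p<q$ with $a_{pq}\ne0$, put
\begin{equation}\label{eq:rot}
\mu=\frac{a_{qq}-a_{pp}}{2a_{pq}},\qquad
t=\frac{\pm1}{|\mu|+\sqrt{1+\mu^2}},\qquad
c=\frac1{\sqrt{1+t^2}},\qquad s=tc,
\end{equation}
with the plus sign exactly when $\mu\ge0$. For $a_{pq}=0$, put $c=1$ and $s=0$. The rotation $J$ is the identity with
$\left[\begin{smallmatrix}c&s\\-s&c\end{smallmatrix}\right]$ in rows and columns $p,q$, and $(J^TAJ)_{pq}=0$. Since $2|\mu t|\le1$,
\begin{equation}\label{eq:angle}
|s|\,|a_{pp}-a_{qq}|\le|a_{pq}|.
\end{equation}
A sweep uses each of the $N$ pairs once. The row-cyclic order is $(1,2),\dots,(1,n)$, $(2,3),\dots,(n-1,n)$.

Let $A_0,\dots,A_N$ be the matrices computed during a sweep. Only one triangle is stored, so they are symmetric. Let $z_k$ be the pivot entry of $A_k$, and let $J_k$, with sine $s_k$, be the \emph{exact} rotation for the \emph{computed} matrix $A_k$. Define
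\[
Y_k=A_{k+1}-J_k^TA_kJ_k,\qquad \epsilon_k=\|\off(A_k)\|_F .
\]
Let $G_k$ consist of the $2\times2$ pivot block of $A_k$, and $H_k$ of the other entries in the two pivot rows and columns, both padded with zeros. Sums over $k$ run from $0$ to $N-1$.

\subsection{Error analysis for one step}

Following \cite{ZB}, let $\tilde\gamma_j=\gamma_{wj}$ for a small integer $w$. We abbreviate $\gamma=\tilde\gamma_4=2\tilde\gamma_2+\tilde\gamma_2^2$. All we require of $w$ is that the computed values $\hat c,\hat s$ satisfy
\begin{equation}\label{eq:model}
\fl(\hat cx\pm\hat sy)=cx(1+\xi)\pm sy(1+\xi'),\qquad|\xi|,|\xi'|\le\tilde\gamma_2 .
\end{equation}
This holds for $w=10$. Indeed, the only subtraction in \eqref{eq:rot} acts on stored data, so $\mu,t,c,s$ are computed up to factors in $[(1-u)^j,(1-u)^{-j}]$ with $j=3,7,10,18$, and \eqref{eq:model} adds two roundings. It also holds for any $w\ge2$ such that $\hat c,\hat s$ have relative errors at most $\tilde\gamma_1$, which is the convention in \cite{ZB}. Put
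\[
\varphi_k=\big((6+4\sqrt2)\|G_k\|_F^2+2\|H_k\|_F^2\big)^{1/2},\qquad
b_k=\|H_k\|_F^2\gamma+\|G_k\|_F^2\gamma^2 .
\]
The following routine estimates are variants of \cite[Lemmas 3.4--3.6]{ZB}.

\begin{lemma}\label{lem:step}
Every step satisfies
\begin{enumerate}
\item[\rm(a)] $\|Y_k\|_F\le\frac35\varphi_k\gamma$,
\item[\rm(b)] $\|\off(Y_k)\|_F\le(\epsilon_k+2|s_k|\|G_k\|_F)\gamma$,
\item[\rm(c)] $\epsilon_{k+1}^2\le\epsilon_k^2-2z_k^2+2b_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $k$ and split $Y=Y_G+Y_H$ according to the positions of $G$ and $H$. The operation \eqref{eq:model} is applied twice to $G$ and once to $H$, and $\||J|\|\le\sqrt2$. Hence
\[
|Y_G|\le\gamma|J|^T|G||J|,\qquad
\|Y_H\|_F\le\sqrt2\,\tilde\gamma_2\|H\|_F\le\gamma\|H\|_F/\sqrt2 .
\]
Thus $\|Y\|_F^2\le\gamma^2(4\|G\|_F^2+\frac12\|H\|_F^2)$, which gives (a). The pivot entry of $Y$ satisfies $|y_{pq}|\le\gamma(|z|+\sqrt2|s|\|G\|_F)$, which gives (b) because $2z^2+\|H\|_F^2\le\epsilon^2$. The columns of $|J|$ are unit vectors, so also $|y_{pq}|\le\gamma\|G\|_F$. The step replaces the contribution $2z^2+\|H\|_F^2$ to $\epsilon^2$ by at most $2y_{pq}^2+(1+\sqrt2\tilde\gamma_2)^2\|H\|_F^2$, and $(1+\sqrt2\tilde\gamma_2)^2\le1+2\gamma$. This gives (c).
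\end{proof}

\subsection{Error analysis for one sweep}

We now regard $J_0,\dots,J_{N-1}$ as fixed. For a symmetric matrix $X$ with zero diagonal, let $\cL_kX=J_k^TX'J_k$, where $X'$ is $X$ with the two entries in the $k$th pivot position $(p,q)$ set to zero. The map $\cL_k$ is linear and keeps the diagonal zero. It is a contraction, because
\begin{equation}\label{eq:energy}
\|\cL_kX\|_F^2=\|X\|_F^2-2x_{pq}^2 .
\end{equation}
Since $J_k$ diagonalizes the pivot block of $A_k$, we have
\begin{equation}\label{eq:rec}
\off(A_{k+1})=\cL_k\,\off(A_k)+\off(Y_k).
\end{equation}
Let $\cL=\cL_{N-1}\cdots\cL_0$ and $\sigma=(\sum_ks_k^2)^{1/2}$.

The next inequality is an operator form of Wilkinson's estimate \cite{Wilkinson}; see also \cite{HZ}. We prove it by splitting the input into columns.

\begin{lemma}\label{lem:row}
For the row-cyclic order, $\|\cL X\|_F\le\sigma\|X\|_F$.
\end{lemma}

\begin{proof}
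Write $c_{ij},s_{ij}$ for the cosine and sine used at the pair $(i,j)$, and put $\sigma_j^2=\sum_{i<j}s_{ij}^2$. Split $X=\sum_{j=2}^nX_j$, where $X_j$ keeps the entries $(i,j)$ and $(j,i)$ with $i<j$. By the triangle and Cauchy--Schwarz inequalities, it suffices to show that
\begin{equation}\label{eq:col}
\|\cL X_j\|_F\le\sigma_j\|X_j\|_F .
\end{equation}

Apply the maps $\cL_k$ in turn to $X_j$. We claim that, when the pivots of row $i\le j$ are about to be used, the principal submatrix with indices $i,\dots,j$ vanishes outside its last row and column. Let $r_i$ be the norm of that column. The claim holds for $i=1$. Suppose it holds for some $i<j$. The pivots $(i,q)$ with $q<j$ only rotate the column. The pivot $(i,j)$ deletes its top entry, say $y_i$, and multiplies its other entries by $c_{ij}$; within the submatrix, it creates new entries only in row and column $i$. The pivots $(i,q)$ with $q>j$ do not touch the submatrix with indices $i+1,\dots,j$. So the claim holds for $i+1$, and
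\[
r_{i+1}^2=c_{ij}^2(r_i^2-y_i^2).
\]
Hence $r_i^2-r_{i+1}^2\le y_i^2+s_{ij}^2r_1^2$. Summing over $i<j$ and using $r_j=0$ and \eqref{eq:energy}, we obtain
\[
\|\cL X_j\|_F^2\le2r_1^2-2\sum_{i<j}y_i^2\le2\sigma_j^2r_1^2=\sigma_j^2\|X_j\|_F^2 .\qedhere
\]
\end{proof}

It remains to ensure that rounding does not close the gaps between the diagonal entries. For this, Zhang and Bai assume that
\begin{equation}\label{eq:descent}
\tfrac18\varphi_k^2\gamma^2+\tfrac12\epsilon_k\varphi_k\gamma+b_k\le z_k^2,\qquad k=0,\dots,N-1 .
\end{equation}
A single tiny pivot can violate this condition. We therefore also allow the alternative
\begin{equation}\label{eq:small}
24\gamma\sum_k\varphi_k\le d,
\end{equation}
where $d$ is the eigenvalue gap. It places no lower bound on the pivots.

\begin{theorem}\label{thm:sweep}
Let $d=d(A_0)$ and $\epsilon_0<d/4$. If either \eqref{eq:descent} or \eqref{eq:small} holds, then a row-cyclic sweep satisfies
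\[
\epsilon_N\le\frac5{4d}\,\epsilon_0^2+4n\|A_0\|\gamma .
\]
\end{theorem}

\begin{proof}
Put $\nu=\sum_k\|\off(Y_k)\|_F$ and $e=(2\sum_kz_k^2)^{1/2}$. By \eqref{eq:energy} and \eqref{eq:rec},
\begin{equation}\label{eq:two}
\epsilon_N\le\|\cL\,\off(A_0)\|_F+\nu,\qquad e\le\epsilon_0+\nu .
\end{equation}
The first inequality holds because the maps $\cL_k$ are contractions. The second holds because the Euclidean norm of the list $(\off(A_k),\sqrt2z_0,\dots,\sqrt2z_{k-1})$ grows by at most $\|\off(Y_k)\|_F$ in step $k$.

Next, we bound the angles. Put $\delta_k=\frac35\gamma\sum_{j<k}\varphi_j$. We claim that
\begin{equation}\label{eq:drift}
\epsilon_k+\delta_k\le0.3d,\qquad k=0,\dots,N .
\end{equation}
Under \eqref{eq:small}, this follows from $\epsilon_k\le\epsilon_0+\delta_k$ and $\delta_k\le d/40$. Under \eqref{eq:descent}, Lemma \ref{lem:step}(c) gives $\epsilon_{k+1}^2+\epsilon_k\varphi_k\gamma+\frac14\varphi_k^2\gamma^2\le\epsilon_k^2$. Thus $\epsilon_{k+1}\le\epsilon_k$, and then $\epsilon_{k+1}+\frac12\varphi_k\gamma\le\epsilon_k$. Summation gives $\epsilon_k+\frac56\delta_k\le\epsilon_0$, which implies \eqref{eq:drift}.

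By Lemma \ref{lem:step}(a), the diagonal part of $A_k$ is within $\epsilon_k+\delta_k$, in the Frobenius norm, of a matrix orthogonally similar to $A_0$. By Lemma \ref{lem:pert}, any two diagonal entries of $A_k$ therefore differ by at least $(1-0.3\sqrt2)d$. Now \eqref{eq:angle} yields
\begin{equation}\label{eq:sigma}
\sigma\le\frac{e}{(\sqrt2-0.6)d}\le\frac{5e}{4d}.
\end{equation}
Combining this with \eqref{eq:two} and Lemma \ref{lem:row}, we get
\[
\epsilon_N\le\frac5{4d}\,\epsilon_0(\epsilon_0+\nu)+\nu\le\frac5{4d}\,\epsilon_0^2+\frac{21}{16}\,\nu .
\]

Finally, we bound $\nu$. Since $\nu\le\delta_N\le0.3d$, we have $\sigma\le11/16$. From $(n-1)d\le2\|A_0\|$ we get $Nd\le n\|A_0\|$ and $\|A_k\|\le\|A_0\|+0.3d\le1.6\|A_0\|$. As $\|G_k\|_F\le\sqrt2\|A_k\|$, the quantity $\Gamma=(\sum_k\|G_k\|_F^2)^{1/2}$ is at most $1.6n\|A_0\|$. By Lemma \ref{lem:step}(b),
\[
\nu\le\big(N\max_k\epsilon_k+2\sigma\Gamma\big)\gamma\le2.5\,n\|A_0\|\gamma .\qedhere
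\]
\end{proof}

\begin{remark}\label{rem:const}
The constants $\alpha_2,\beta_2$ of \cite[Theorem 3.17]{ZB}, which serve there as $\alpha,\beta$ in \eqref{eq:goal}, depend on the iterates. Under \eqref{eq:descent}, our estimates give the bound with those constants too. Their definitions imply $\alpha_2\ge2/d$ and $\beta_2\gamma\ge\alpha_2\sum_kb_k+2\Gamma\gamma$, and Lemma \ref{lem:step}(c) gives $e^2\le\epsilon_0^2+2\sum_kb_k$. So it suffices to show that $\epsilon_N\le(\epsilon_0^2+e^2)/d+2\Gamma\gamma$.

Let $x=\gamma\|G_k\|_F$. Since $\epsilon_k\ge\sqrt2|z_k|$ and $\varphi_k\gamma\ge(2+\sqrt2)x$, condition \eqref{eq:descent} gives $z_k^2\ge\frac73|z_k|x+2x^2$. Thus $|z_k|\ge3x$ and $2\Gamma\gamma\le\sqrt2e/3$. Also, the pivot blocks of row $i$ contain the last $\ell=n-i+1$ diagonal entries as they stood at the start of that row. These are at least $d/2$ apart, so their squares sum to at least $\ell(\ell^2-1)d^2/48$. Summing over $\ell$ gives $\Gamma^2\ge N^2d^2/48$, whence $N\max_k\epsilon_k=N\epsilon_0\le\sqrt3\,\Gamma$. Therefore
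\[
\epsilon_N\le\sigma(\epsilon_0+2\Gamma\gamma)+N\epsilon_0\gamma
\le\frac{5e}{4d}\Big(\epsilon_0+\frac{\sqrt2}3e\Big)+\sqrt3\,\Gamma\gamma
\le\frac{\epsilon_0^2+e^2}d+2\Gamma\gamma,
\]
where the last step uses $\frac54e\epsilon_0\le\epsilon_0^2+\frac{25}{64}e^2$.
\end{remark}

\section{The mixed precision preconditioned Jacobi method}\label{sec:mp}

In this section, we prove the main theorem. For a symmetric matrix $A\ne0$, the method of \cite[Algorithm 4.1]{ZB} is as follows.
\begin{enumerate}
\item Compute an eigenvector matrix $Z$ of $A$ in precision $\upsilon$, as in Lemma \ref{lem:eig}.
\item Compute $Z\approx QR$ by MGS in precision $\omega$.
\item Form $T_0=\fl(Q^TAQ)$ in precision $\omega$, storing one triangle.
\item Compute the row-cyclic Jacobi iterates $T_1,T_2,\dots$ in precision $\omega$.
\end{enumerate}
From now on $u=\omega$ and $\theta=p(n)\upsilon$. We make the standing assumption $\omega\ll\upsilon$ precise by requiring that Lemma \ref{lem:mgs} applies and that
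\[
200\eta\omega\le\theta\le\tfrac13 .
\]
The bound on $\theta$ is also required in the proof of \cite[Lemma 4.1]{ZB}, and it gives $\|Z\|,\kappa(Z)\le2$. Let $W$ be the orthogonal polar factor of $Q$, which is a nearest orthogonal matrix to $Q$. Since $|x-1|\le|x^2-1|$ for each singular value $x$ of $Q$, Lemma \ref{lem:mgs} gives
\[
\tau:=\max\{\|Z-QR\|,\|Q-W\|\}\le\theta/100 .
\]

We first estimate the off-diagonal part of the preconditioned matrix.

\begin{theorem}\label{thm:pre}
The matrix $Q$ satisfies $\|\off(Q^TAQ)\|_F\le6\sqrt n\,p(n)\|A\|\upsilon$.
\end{theorem}

\begin{proof}
Since $\|Q^TAQ\|_F\le\sqrt n(1+\tau)^2\|A\|$, we may assume that $\theta\le1/5$. Take $P,D,E$ from Lemma \ref{lem:eig} and put
\[
F=WR-P=(W-Q)R+(QR-Z)+(Z-P).
\]
As $\|R\|\le1+\|F\|$, we get $\|F\|\le(\theta+2\tau)/(1-\tau)\le1.03\theta$. Hence $R$ is invertible and $\|R^{-1}\|\le(1-\|F\|)^{-1}\le1.26$. Since $\|D\|\le1.2\|A\|$, the residual
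\[
\Delta=AWR-WRD=AF-FD-EP
\]
has norm at most $3.27\theta\|A\|$. Now
\[
W^TAW=RDR^{-1}+W^T\Delta R^{-1}.
\]
The left-hand side is symmetric and $RDR^{-1}$ is upper triangular. Comparing strictly lower triangles gives
\[
\|\off(W^TAW)\|_F\le\sqrt{2n}\,\|\Delta\|\|R^{-1}\|\le5.9\sqrt n\,\theta\|A\| .
\]
Replacing $W$ by $Q$ adds at most $\sqrt n\,\tau(2+\tau)\|A\|\le0.03\sqrt n\,\theta\|A\|$.
\end{proof}

The two matrix products in Step 3 give
\begin{equation}\label{eq:prod}
|T_0-Q^TAQ|\le K:=\gamma_n(2+\gamma_n)|Q|^T|A||Q| .
\end{equation}
Define
\[
\psi_1=6\sqrt n\,p(n)+\frac{\|K\|_F}{\|A\|\upsilon},\qquad
\psi_2=\frac{\|Q-W\|(2+\|Q-W\|)}{\omega}+\frac{\|K\|}{\|A\|\omega}.
\]
We can now state the main theorem, in terms of the gap of either $T_0$ or $A$.

\begin{theorem}\label{thm:main}
Suppose that the iterates $A_k=T_k$ satisfy either \eqref{eq:descent}, or \eqref{eq:small} with $d=d(T_0)$.
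\begin{enumerate}
\item[\rm(i)] If $4\psi_1\|A\|\upsilon<d(T_0)$, then
\[
\|\off(T_N)\|_F\le\frac5{4d(T_0)}\|\off(T_0)\|_F^2+4n\|T_0\|\tilde\gamma_4 .
\]
\item[\rm(ii)] If $4\psi_1\|A\|\upsilon<(1-\rho)d(A)$ and $2\psi_2\|A\|\omega\le\rho\,d(A)$ for some $0<\rho<1$, then the same bound holds with $(1-\rho)d(A)$ in place of $d(T_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:pre} and \eqref{eq:prod}, $\|\off(T_0)\|_F\le\psi_1\|A\|\upsilon$. So (i) follows from Theorem \ref{thm:sweep}. For (ii), \eqref{eq:prod} gives $\|T_0-W^TAW\|\le\psi_2\|A\|\omega$. By Lemma \ref{lem:pert}, $d(T_0)\ge d(A)-2\psi_2\|A\|\omega\ge(1-\rho)d(A)$, and (i) applies.
\end{proof}

\begin{remark}\label{rem:hyp}
Parts (i) and (ii) contain Theorems 4.3 and 4.4 of \cite{ZB}. Those theorems assume \eqref{eq:descent} and a further lower bound on the gap, which we do not need. Their $\psi_2$ is at least ours. In their $\psi_1$, the term $6\sqrt n\,p(n)$ is replaced by a constant $\tilde\psi_1$ whose definition gives
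\[
\tilde\psi_1\ge\big(3+2\sqrt{2n-1}\big)\sqrt n\,p(n)>6\sqrt n\,p(n).
\]
\end{remark}

\section{General cyclic orders and a multiple eigenvalue}\label{sec:ext}

Zhang and Bai analyze two further cases, each by a separate computation. In this section, we obtain both by changing only the estimate of $\cL\,\off(A_0)$.

\subsection{General cyclic orders}

The bounds for an arbitrary cyclic order in \cite{Wilkinson} and \cite[Theorem 3.14]{ZB} have a factor of order $n$ in the quadratic term. We use the same entrywise recurrence as they do, but close it with the matrix of running maxima. This removes the factor. A related argument for the single largest entry appears in \cite[Lemma 3.4]{BMP}, for a nonsymmetric method and with a constant of order $n$.

\begin{lemma}\label{lem:any}
For every cyclic order, $\|\cL X\|_F\le4\sqrt2\,\sigma\|X\|_F$.
\end{lemma}

\begin{proof}
Let $S$ be the symmetric matrix with zero diagonal and with $|s_k|$ in the $k$th pivot position, so that $\|S\|\le\sqrt2\sigma$. Let $M_{ij}$ be the largest modulus of the $(i,j)$ entry among $X,\cL_0X,\dots,\cL X$. For $l\notin\{i,j\}$, the pivot $\{i,l\}$ raises the modulus of this entry by at most $S_{il}M_{lj}$, and the pivot $\{l,j\}$ by at most $M_{il}S_{lj}$. The pivot $\{i,j\}$ sets the entry to zero, and other pivots leave it alone. Each pair occurs once, so
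\[
M\le|X|+SM+MS,\qquad|\cL X|\le SM+MS .
\]
If $\|S\|\le\frac14$, these give $\|M\|_F\le2\|X\|_F$ and then $\|\cL X\|_F\le4\|S\|\|X\|_F$. If $\|S\|>\frac14$, the last inequality holds because $\cL$ is a contraction.
\end{proof}

\begin{theorem}\label{thm:any}
Under the hypotheses of Theorem \ref{thm:sweep}, a sweep in any cyclic order satisfies
\[
\epsilon_N\le\frac{5\sqrt2}d\,\epsilon_0^2+7n\|A_0\|\gamma .
\]
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:sweep} uses the order only through Lemma \ref{lem:row}. With Lemma \ref{lem:any} in its place, we get $\epsilon_N\le5\sqrt2\,\epsilon_0^2/d+(1+5\sqrt2/4)\nu$, where $\nu\le2.5n\|A_0\|\gamma$.
\end{proof}

Theorem \ref{thm:main} therefore holds for every cyclic order, with $5\sqrt2$ and $7n$ in place of $5/4$ and $4n$.

\subsection{The row-cyclic order with a multiple eigenvalue}

The next result is \cite[Theorem 3.23]{ZB} with smaller constants. The Schur complement estimate in the proof is classical (see \cite{vanKempen}). Here it is needed only for $A_0$, where the eigenvalue is exactly multiple.

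\begin{theorem}\label{thm:mult}
Let $A_0$ have an eigenvalue $\lambda$ of multiplicity $m$, $2\le m<n$, and let its other eigenvalues be simple. Let $d$ be the smallest distance between unequal eigenvalues. Suppose that $\epsilon_0<d/4$, that \eqref{eq:descent} or \eqref{eq:small} holds, and that the first $m$ diagonal entries of every $A_k$ are within $d/2$ of $\lambda$. Then a row-cyclic sweep satisfies
\[
\epsilon_N\le\frac9{4d}\,\epsilon_0^2+\gamma\sum_k\varphi_k .
\]
\end{theorem}

\begin{proof}
The proofs of \eqref{eq:two} and \eqref{eq:drift} are unchanged. When Lemma \ref{lem:pert} matches the diagonal of $A_k$ with the eigenvalues of $A_0$, the first $m$ entries must be matched with $\lambda$. The argument for \eqref{eq:sigma} thus applies to the pivots $(i,j)$ with $j>m$, and gives $(\sum_{j>m}\sigma_j^2)^{1/2}\le5e/(4d)$. Write
\[
A_0-\lambda I=\begin{bmatrix}B_1&B_2\\B_2^T&B_3\end{bmatrix},
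\]
with $B_1$ of order $m$. The diagonal entries of $B_3$ have modulus at least $d-\epsilon_0$, so $\|B_3^{-1}\|\le(d-2\epsilon_0)^{-1}\le2/d$. Since $A_0-\lambda I$ has rank $n-m$, we have $B_1=B_2B_3^{-1}B_2^T$, and hence $\|B_1\|_F\le\epsilon_0^2/d$.

Split $X=\off(A_0)$ as in Lemma \ref{lem:row}. Use contractivity for $\sum_{j\le m}X_j$ and \eqref{eq:col} for $j>m$. Then \eqref{eq:two} gives
\[
\epsilon_N\le\frac{\epsilon_0^2}d+\frac{5e}{4d}\,\epsilon_0+\nu\le\frac9{4d}\,\epsilon_0^2+\frac{21}{16}\,\nu,
\]
and $\nu\le\frac35\gamma\sum_k\varphi_k$ by Lemma \ref{lem:step}(a).
\end{proof}

\section{Conclusions}\label{sec:con}

We have derived the one-sweep theorem of Zhang and Bai from a scalar recurrence for a single column and a comparison of two lower triangles. Because the rotations are held fixed, no rounding error has to be followed beyond the step that produces it. The argument also weakens the hypotheses and extends to every cyclic order. We have not treated the one-sided method for the singular value decomposition, whose rounding errors need a different one-step estimate.

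\begin{thebibliography}{99}

\bibitem{LAPACK} E. Anderson et al., \emph{LAPACK Users' Guide}, 3rd ed., SIAM, Philadelphia, 1999.

\bibitem{BMP} E. Begovi\'c Kova\v{c}, M. Milolo\v{z}a Pandur and A. Perkovi\'c, Convergence and mixed-precision preconditioning for the ``naive'' Jacobi eigenvalue algorithm, arXiv:2607.20749, 2026.

\bibitem{DV} J. Demmel and K. Veseli\'c, Jacobi's method is more accurate than QR, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 1204--1245.

\bibitem{GMS} W. Gao, Y. Ma and M. Shao, A mixed precision Jacobi SVD algorithm, \emph{ACM Trans. Math. Software} 51 (2025), Art.~5.

\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

\bibitem{Hari} V. Hari, Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy, \emph{Electron. Trans. Numer. Anal.} 63 (2025), 83--128.

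\bibitem{HB} V. Hari and E. Begovi\'c Kova\v{c}, On the convergence of complex Jacobi methods, arXiv:1810.12720, 2018.

\bibitem{Henrici} P. Henrici, On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices, \emph{J. Soc. Indust. Appl. Math.} 6 (1958), 144--162.

\bibitem{HZ} P. Henrici and K. Zimmermann, An estimate for the norms of certain cyclic Jacobi operators, \emph{Linear Algebra Appl.} 1 (1968), 489--501.

\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HTWZ} N. J. Higham, F. Tisseur, M. Webb and Z. Zhou, Computing accurate eigenvalues using a mixed-precision Jacobi algorithm, \emph{SIAM J. Matrix Anal. Appl.} 46 (2025), 2423--2448.

\bibitem{vanKempen} H. P. M. van Kempen, On the quadratic convergence of the special cyclic Jacobi method, \emph{Numer. Math.} 9 (1966), 19--22.

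\bibitem{SN} N. Shao and Y. Nakatsukasa, Accelerating preconditioned Jacobi methods via perturbation-inspired pivoting, arXiv:2607.23187, 2026.

\bibitem{Wilkinson} J. H. Wilkinson, Note on the quadratic convergence of the cyclic Jacobi process, \emph{Numer. Math.} 4 (1962), 296--300.

\bibitem{ZB} Z. Zhang and Z.-J. Bai, A mixed precision preconditioned Jacobi method for the symmetric eigenvalue problem, arXiv:2211.03339. Statement numbers refer to the revised version with this title.

\end{thebibliography}

\end{document}
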